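# A Short Consistency Proof for Anomaly Detectors Learned from $K$-NN Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The RankAD detector of Qian, Root and Saligrama orders a nominal sample by average $K$-NN distance and fits a ranking SVM to that order. Their main theorem states that the rank of a test point under the fitted function converges to its $p$-value. We give a short, self-contained proof, based on one finite-sample inequality. It needs no smoothness or lower bound on the density and no covering numbers, and it accounts for the errors in the $K$-NN order. For a random test point we obtain convergence in mean whenever $K\to\infty$, $K/n\to0$, $\lambda_n\to0$ and $n\lambda_n\to\infty$. We also obtain almost sure convergence for suitable $\lambda_n$, and show that convergence at every fixed point is impossible.

## 1 Introduction

An anomaly detector is trained on normal data and must flag new observations that do not conform to it. At false alarm level $\alpha$, the natural target is the smallest set carrying nominal mass $1-\alpha$ (Scott and Nowak, 2006). Nearest neighbor scores estimate these sets for all $\alpha$ at once (Zhao and Saligrama, 2009; Qian and Saligrama, 2012), but each query requires a neighbor search. Qian, Root and Saligrama (2015), cited below as QRS, avoid the search by training a ranking SVM (Joachims, 2002) on the $K$-NN order. Their Theorem 2 asserts that the resulting score is still consistent.

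The argument in QRS uses seven lemmas. It estimates the bias of a reweighted $K$-NN statistic on a split sample, proves a covering number bound for the hinge risk, and studies a minimizer of the unregularized risk. The versions in Qian et al. (2014) and Root et al. (2016) follow the same outline, and we know of no other proof. The outline leaves two points unresolved. Its ranking step takes the preference pairs to be correct, and the minimizer it studies does not exist (Section 5.2).

The general theory of pairwise ranking (Clémençon et al., 2008; Lei and Shi, 2023) does not apply directly. It assumes i.i.d. labeled examples, whereas each $K$-NN label depends on the whole sample. It also bounds the error on two fresh points, whereas the detector compares one fresh point with the training points.

In this paper we rely on two observations.

1. Compare the learned ranker with one *fixed* function, and truncate the learned ranker's loss at $1$. A wrongly ordered pair then costs a bounded amount on both sides. Only the probability of a wrong pair matters, and dependence between labels plays no role.
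2. Given $x_1$, the pairs $(x_1,x_2),\dots,(x_1,x_n)$ are i.i.d., and the test pair $(x_1,\eta)$ is one more draw. An ordinary margin bound therefore controls exactly the comparisons that make up the score. No $U$-process or calibration lemma is needed.

The tools are standard, and we prove them in the form used. The margin bound comes from Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). It uses the contraction principle of Ledoux and Talagrand (1991), proved as in Meir and Zhang (2003), and treats the penalty by duality as in Kakade et al. (2008). Fixing one member of a pair appears in Freund et al. (2003) and Kar et al. (2013). Pointwise limits of weighted $K$-NN statistics are studied by Biau et al. (2011), and the density of the Gaussian RKHS is shown by Steinwart (2001). Our contribution is the reduction of the theorem to these tools, together with the results of Section 5.3.

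Sections 2–4 describe the problem and the algorithm. Section 5 states the results, and the appendix proves them.

## 2 Problem Setting & Motivation

The nominal points $x_1,x_2,\dots$ are i.i.d. with law $P$, which has density $f_0$ and compact support $X\subset\mathbb R^d$. Our only further assumption is that $f_0$ has no flat region:
$$P\{x:f_0(x)=t\}=0\quad\text{for every }t.\tag{1}$$
QRS assume more: on $X$, the density is continuous, is bounded away from zero, has bounded gradient, and satisfies $P\{|f_0-t|<s\}\le Ms$. We call such densities *regular*.

The $p$-value of a point $y$ is
$$p(y)=P\{x:f_0(x)\le f_0(y)\}.$$
By (1), $p(x_1)$ is uniform on $[0,1]$, and $U_{1-\alpha}=\{p\ge\alpha\}$ has minimum volume among sets of mass $1-\alpha$. The ideal detector accepts exactly the points of $U_{1-\alpha}$.

As in the testing problem of QRS, the test point $\eta$ is random and independent of the sample. Its law may be any $Q\ll P$. For regular $f_0$ this allows every density on $X$, nominal or anomalous.

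## 3 Score Functions Based on K-NNG

For $1\le K<n$, let $G(x_i)$ be the average distance from $x_i$ to its $K$ nearest neighbors among the other $n-1$ sample points. A small value of $G$ should indicate a large value of $f_0$. We call the pair $\{i,j\}$ *right* if
$$\bigl(f_0(x_i)-f_0(x_j)\bigr)\bigl(G(x_j)-G(x_i)\bigr)>0,$$
and *wrong* otherwise. Let $W_{ij}$ be the indicator that the pair is wrong, and put $\epsilon_n=\mathbb EW_{12}$.

Fix $\sigma>0$, and let $H$ be the RKHS of the kernel $k(x,y)=\exp(-|x-y|^2/\sigma^2)$. With $\Phi(x)=k(x,\cdot)$, we have $g(x)=\langle g,\Phi(x)\rangle$ and $\|\Phi(x)-\Phi(y)\|^2\le2$. We write $L(t)=(1-t)_+$ for the hinge loss.

## 4 Anomaly Detection Algorithm

---

**Algorithm 1: RankAD (QRS)**

**1. Input:** the sample $x_1,\dots,x_n$, parameters $K$ and $\lambda$, a level $\alpha$, and a test point $\eta$.

**2. Training Stage:** Form $\mathcal P=\{(i,j):G(x_i)<G(x_j)\}$. Let $\hat g$ minimize over $H$ the objective
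$$J_n(g)=\binom n2^{-1}\sum_{(i,j)\in\mathcal P}L\bigl(g(x_i)-g(x_j)\bigr)+\lambda\|g\|^2 .$$

**3. Testing Stage:** Report an anomaly if $\hat R_n(\eta)\le\alpha$, where
$$\hat R_n(\eta)=\frac1n\sum_{i=1}^n\mathbf 1\{\hat g(x_i)<\hat g(\eta)\}.$$

---

**Remark 1:** The objective is strongly convex, so $\hat g$ is unique and is a measurable, symmetric function of the sample. Comparison with $g=0$ gives $\lambda\|\hat g\|^2\le1$. The SVM constant $C$ of QRS corresponds to $\lambda=1/(Cn(n-1))$.

**Remark 2:** As in Theorem 2 of QRS, the ranks are not quantized. QRS use both signs for the ranker. We follow their Section 5.1, where it increases with the density.

## 5 Analysis

### 5.1 Asymptotic Consistency

The first result says that most preference pairs are right.

**Theorem 1.** *If $K\to\infty$ and $K/n\to0$, then $\epsilon_n\to0$. More precisely, for $P\otimes P$-almost every $(x,y)$ there is $c>0$ such that*
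$$w_n(x,y):=\mathbb E[W_{12}\mid x_1=x,\ x_2=y]=O(e^{-cK}).$$

The second is the main theorem.

**Theorem 2.** *Let $K\to\infty$ and $K/n\to0$, and let $\lambda=\lambda_n$ satisfy $\lambda_n\to0$ and $n\lambda_n\to\infty$. Then*
$$\mathbb E\,|\hat R_n(\eta)-p(\eta)|\to0 .$$
*For each $\alpha\in(0,1)$, the probability that RankAD and the ideal detector disagree on $\eta$ tends to zero.*

These hypotheses are weaker than those of QRS. They state the theorem for $K=O(n^{1/2})$, and their proof lets $K$ grow as a power of the sample size. Their Lemma 6 requires $\lambda_n\to0$ and $(\log N_n)/(n\lambda_n)\to0$, where $N_n$ is a covering number of a ball in $H$ with radius of order $\lambda_n^{-1/2}$. Since $N_n\ge2$ eventually, this implies $n\lambda_n\to\infty$. Their statement names no mode of convergence, and their estimates are in mean and in probability. Section 5.3 treats other readings.

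### 5.2 Finite-Sample Generalization Result

Define
$$Z(x,y)=\operatorname{sgn}\bigl(f_0(x)-f_0(y)\bigr)\,\bigl(\Phi(x)-\Phi(y)\bigr),\qquad \mathcal R(h)=\mathbb E\,L\bigl(\langle h,Z(x_1,x_2)\rangle\bigr).$$
The function $Z$ is symmetric and $\|Z\|^2\le2$. The inequality $\langle g,Z(x,y)\rangle>0$ says that $g$ and $f_0$ put $x$ and $y$ in the same strict order.

**Theorem 3.** *Let $\eta\sim P$. For all $1\le K<n$, $\lambda>0$ and $h\in H$,*
$$\mathbb E\,|\hat R_n(\eta)-p(\eta)|\le\mathcal R(h)+\lambda\|h\|^2+\bigl(2+\sqrt2\,\|h\|\bigr)\epsilon_n+\frac{2}{(n-1)\lambda}+\frac1{2\sqrt n}.$$

Theorem 2 follows by letting $n\to\infty$ with $h$ fixed, because $\inf_H\mathcal R=0$. This infimum is never attained: a continuous $h$ has margin below $1$ on nearby pairs, so $\mathcal R(h)>0$.

### 5.3 Fixed Test Points

The results here are not used in proving Theorem 2. Root et al. (2016) state the theorem with almost sure convergence, for appropriately chosen $\lambda_n$. Such a choice exists.

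**Theorem 4.** *Let $K/\log n\to\infty$ and $K/n\to0$. There is a deterministic sequence $\lambda_n\to0$, depending on $f_0$, such that $\hat R_n(y)\to p(y)$ almost surely for $P$-almost every $y$. Hence $\hat R_n(\eta)\to p(\eta)$ almost surely. The sequence can be taken to decrease as slowly as desired.*

One cannot replace "almost every" by "every", or allow test points outside $X$.

**Proposition 5.**

*(a) No sequence of estimators $T_n(x_1,\dots,x_n)$ converges in probability to $p(0)$ for every regular density on $\mathbb R$ whose support contains $0$.*

*(b) Let $f_0(x)=\frac12+x$ on $X=[0,1]$, let $\sigma=3$, and take $K$ and $\lambda_n$ as in the proof of Theorem 4. For each $y\in(1,2]$ we have $\hat R_n(y)\to1$ almost surely, although $p(y)=0$.*

## 6 Conclusions

The consistency of RankAD follows from three facts. A typical pair is ordered correctly by the $K$-NN statistic, some fixed function has small hinge risk, and the pairs through one sample point are conditionally i.i.d. We do not settle whether Theorem 4 holds for every sequence $\lambda_n$ allowed in Theorem 2, or whether convergence holds at every interior point of the support of a regular density.

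## References

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.

G. Biau, F. Chazal, D. Cohen-Steiner, L. Devroye, and C. Rodríguez. A weighted $k$-nearest neighbor density estimate for geometric inference. *Electron. J. Stat.*, 5:204–237, 2011.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of $U$-statistics. *Ann. Statist.*, 36:844–874, 2008.

Y. Freund, R. Iyer, R. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *JMLR*, 4:933–969, 2003.

W. Hoeffding. The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

T. Joachims. Optimizing search engines using clickthrough data. *KDD*, 2002.

S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2008.

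P. Kar, B. Sriperumbudur, P. Jain, and H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*, 2013.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.*, 30:1–50, 2002.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

G. Lei and L. Shi. Pairwise ranking with Gaussian kernels. arXiv:2304.03185, 2023.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

J. Qian, J. Root, and V. Saligrama. Learning efficient anomaly detectors from $K$-NN graphs. *AISTATS*, 2015. arXiv:1502.01783.

J. Qian, J. Root, V. Saligrama, and Y. Chen. A rank-SVM approach to anomaly detection. arXiv:1405.0530, 2014.

J. Qian and V. Saligrama. New statistic in $p$-value estimation for anomaly detection. *IEEE Statistical Signal Processing Workshop*, 2012.

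J. Root, V. Saligrama, and J. Qian. Learning minimum volume sets and anomaly detectors from KNN graphs. arXiv:1601.06105, 2016.

C. Scott and R. Nowak. Learning minimum volume sets. *JMLR*, 7:665–704, 2006.

I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *JMLR*, 2:67–93, 2001.

M. Zhao and V. Saligrama. Anomaly detection with score functions based on nearest neighbor graphs. *NIPS*, 2009.

## Appendix: Proofs of Theorems

The first three proofs form the complete argument for the main theorem. The last two concern Section 5.3 only.

### Proof of Theorem 1

Let $\rho=\rho_n\to0$ be the radius of a ball of volume $K/n$. By Lebesgue's differentiation theorem, $P$-almost every $x$ satisfies $f_0(x)>0$ and
$$\tfrac nK\,P(B(x,s\rho))\to f_0(x)s^d\quad\text{for all }s>0.$$
Condition on $x_1=x$ and $x_2=y$, where both points have this property. By (1) we may assume $f_0(x)\ne f_0(y)$.

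Let $N(s)$ count the indices $j\neq1$ with $|x_j-x|\le s\rho$. Exactly $(K-N(s))_+$ of the $K$ nearest neighbors of $x_1$ lie farther away than $s\rho$, so
$$\frac{G(x_1)}\rho=\int_0^\infty\Bigl(1-\frac{N(s)}K\Bigr)_+ds .$$
We compare this with
$$\gamma(x):=\int_0^\infty\bigl(1-f_0(x)s^d\bigr)_+ds=\frac d{d+1}\,f_0(x)^{-1/d}.$$

Define $S$ by $f_0(x)S^d=2$, and fix an integer $m\ge1$. Apart from the contribution of $x_2$, the count $N(s)$ is binomial. By Chernoff's bound, with probability $1-O(e^{-cK})$,
$$|N(s)/K-f_0(x)s^d|\le1/m\quad\text{for }s=S/m,\,2S/m,\dots,S .$$
On this event both integrands vanish beyond $S$. They are nonincreasing with values in $[0,1]$, so comparing Riemann sums gives $|G(x_1)/\rho-\gamma(x)|\le2S/m$.

The same argument applies to $G(x_2)$. Since $\gamma$ is a strictly decreasing function of $f_0$, a large fixed $m$ makes the pair right with probability $1-O(e^{-cK})$. Dominated convergence gives $\epsilon_n\to0$. ∎

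### Proof of Theorem 3

Let $\phi=\min(L,1)$. This function is $1$-Lipschitz, takes values in $[0,1]$, and equals $1$ on $(-\infty,0]$. We begin with the standard margin bound.

**Lemma 6.** *If $V_1,\dots,V_m$ are i.i.d. in $H$ with $\|V_i\|^2\le2$, then*
$$\mathbb E\sup_{g\in H}\Bigl[\mathbb E\,\phi(\langle g,V_1\rangle)-\frac1m\sum_{i=1}^m\phi(\langle g,V_i\rangle)-\lambda\|g\|^2\Bigr]\le\frac2{m\lambda}.$$

*Proof.* Replace the inner expectation by an average over independent copies $V_i'$. By Jensen's inequality this can only increase the left side. Swap $V_i$ and $V_i'$ according to independent fair signs $\tau_i$, and split the supremum in two, giving half the penalty to each part. This yields the upper bound
$$\mathbb E\sup_g\Bigl[\frac2m\sum_i\tau_i\,\phi(\langle g,V_i\rangle)-\lambda\|g\|^2\Bigr].$$
For real functions $u,t$ on $H$ and one fair sign $\tau$,
$$\begin{aligned}\mathbb E\sup_g\,[u(g)+\tau\phi(t(g))]&=\tfrac12\sup_{g,g'}\,[u(g)+u(g')+\phi(t(g))-\phi(t(g'))]\\&\le\tfrac12\sup_{g,g'}\,[u(g)+u(g')+|t(g)-t(g')|]=\mathbb E\sup_g\,[u(g)+\tau t(g)],\end{aligned}$$
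where the last step uses the symmetry between $g$ and $g'$. We may therefore delete $\phi$ from the summands one at a time. With $\bar V=\frac1m\sum_i\tau_iV_i$, what remains is
$$\mathbb E\sup_g\,[2\langle g,\bar V\rangle-\lambda\|g\|^2]=\frac{\mathbb E\|\bar V\|^2}\lambda\le\frac2{m\lambda}.\qquad∎$$

Now write $x_0=\eta$ and $Z_{ij}=Z(x_i,x_j)$.

*Step 1: a training pair.* Let $\ell(g)$ be the term that the pair $\{1,2\}$ contributes to the sum in $J_n(g)$, with $\ell(g)=0$ if $G(x_1)=G(x_2)$. If the pair is right, then $\ell(g)=L(\langle g,Z_{12}\rangle)$. In every case $0\le\ell(g)\le1+\sqrt2\|g\|$. Hence
$$\phi(\langle g,Z_{12}\rangle)-W_{12}\ \le\ \ell(g)\ \le\ L(\langle g,Z_{12}\rangle)+(1+\sqrt2\|g\|)W_{12}.$$
Take expectations in $J_n(\hat g)\le J_n(h)$. By symmetry, all pairs contribute equally. Using the lower bound for $\hat g$ and the upper bound for $h$, we get
$$\mathbb E\bigl[\phi(\langle\hat g,Z_{12}\rangle)+\lambda\|\hat g\|^2\bigr]\le\mathcal R(h)+\lambda\|h\|^2+(2+\sqrt2\|h\|)\,\epsilon_n.\tag2$$

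*Step 2: the test pair.* Given $x_1$, the vectors $Z_{12},\dots,Z_{1n}$ are i.i.d., and $Z_{10}$ is a further copy independent of $\hat g$. Apply Lemma 6 conditionally on $x_1$, bound the supremum below by its value at $\hat g$, and average over $x_1$. The terms $\phi(\langle\hat g,Z_{1j}\rangle)$, $2\le j\le n$, have equal expectations, so
$$\mathbb E\,\phi(\langle\hat g,Z_{10}\rangle)\le\mathbb E\bigl[\phi(\langle\hat g,Z_{12}\rangle)+\lambda\|\hat g\|^2\bigr]+\frac2{(n-1)\lambda}.\tag3$$

*Step 3: the score.* Let $p_n(\eta)=\frac1n\sum_{i=1}^n\mathbf 1\{f_0(x_i)\le f_0(\eta)\}$. Given $\eta$, it has mean $p(\eta)$ and variance at most $1/(4n)$. The $i$th summands of $\hat R_n(\eta)$ and $p_n(\eta)$ agree unless $\langle\hat g,Z_{i0}\rangle\le0$, in which case $\phi(\langle\hat g,Z_{i0}\rangle)=1$. By symmetry,
$$\mathbb E\,|\hat R_n(\eta)-p(\eta)|\le\mathbb E\,\phi(\langle\hat g,Z_{10}\rangle)+\frac1{2\sqrt n}.\tag4$$
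Combining (2), (3) and (4) proves the theorem. ∎

### Proof of Theorem 2

The formula defining $\mathcal R$ extends to $u\in L^1(P)$, on reading $\langle u,\Phi(x)\rangle$ as $u(x)$. It satisfies $|\mathcal R(u)-\mathcal R(v)|\le2\|u-v\|_{L^1(P)}$. For $u=\arctan f_0$, condition (1) and dominated convergence give
$$\mathcal R(tu)=\mathbb E\bigl(1-t\,|u(x_1)-u(x_2)|\bigr)_+\to0\qquad(t\to\infty).$$
The space $H$ contains $e^{-|x|^2/\sigma^2}e^{a\cdot x}$ for every $a\in\mathbb R^d$. The functions $e^{a\cdot x}$ span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, $H$ is dense in $C(X)$, and hence in $L^1(P)$. Thus $\inf_H\mathcal R=0$.

For $\eta\sim P$, Theorems 1 and 3 give $\limsup_n\mathbb E|\hat R_n(\eta)-p(\eta)|\le\mathcal R(h)$ for every $h\in H$, so the limit is zero. For $\eta\sim Q$ and any $b>0$, the mean error is at most $b$ times the mean error under $P$, plus $Q\{dQ/dP>b\}$. Let $n\to\infty$ and then $b\to\infty$.

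Finally, the two detectors can disagree only if $|\hat R_n(\eta)-p(\eta)|\ge|p(\eta)-\alpha|$. The right side is almost surely positive, so this event has probability tending to zero. ∎

### Proof of Theorem 4

We use the strong law of Hoeffding (1961): for bounded symmetric measurable $\psi$, the average of $\psi(x_i,x_j)$ over $i<j\le n$ converges almost surely to $\mathbb E\psi(x_1,x_2)$.

*Wrong pairs.* Let $B_r$ be the set where $w_n>n^{-4}$ for some $n\ge r$. By Theorem 1 and $K/\log n\to\infty$, we have $(P\otimes P)(B_r)\to0$. At each stage $n\ge r$, the probability that some wrong pair lies outside $B_r$ is at most $n^{-2}$. By Borel–Cantelli and the strong law, the fraction of wrong pairs almost surely has upper limit at most $(P\otimes P)(B_r)$ for every $r$. It therefore tends to zero.

*Fixed penalty.* Fix $\mu>0$. Let $g_\mu$ minimize $J(g)=\mathcal R(g)+\mu\|g\|^2$, and let $\hat g_{n,\mu}$ minimize $J_n$ with $\lambda=\mu$. Both lie in the ball $\mathcal B=\{\mu\|g\|^2\le1\}$. Its elements are uniformly bounded and uniformly Lipschitz, so $\mathcal B$ is totally bounded in $C(X)$. The strong law on finite nets and the preceding paragraph give $\sup_{\mathcal B}|J_n-J|\to0$ almost surely. By strong convexity,
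$$\mu\|\hat g_{n,\mu}-g_\mu\|^2\le J(\hat g_{n,\mu})-J(g_\mu)\le2\sup_{\mathcal B}|J_n-J|\to0\quad\text{a.s.}$$

*Choice of $\lambda_n$.* Since $\inf_H\mathcal R=0$, there are $\mu_l\downarrow0$ with $\sum_l\mathcal R(g_{\mu_l})<\infty$. Choose $n_1<n_2<\cdots$, growing as fast as desired, such that
$$\Pr\Bigl\{\sup_{n\ge n_l}\|\hat g_{n,\mu_l}-g_{\mu_l}\|>\tfrac14\Bigr\}\le2^{-l}.$$
Put $\lambda_n=\mu_l$ for $n_l\le n<n_{l+1}$. By Borel–Cantelli, almost surely
$$\|\hat g-g_{\lambda_n}\|\le\tfrac14\quad\text{for all large }n.\tag5$$

Let $E_r$ be the set of $(x,y)$ with $\langle g_{\mu_l},Z(x,y)\rangle\le\frac12$ for some $l\ge r$, and put $e_r(y)=P\{x:(x,y)\in E_r\}$. By Markov's inequality, $\int e_r\,dP\le2\sum_{l\ge r}\mathcal R(g_{\mu_l})$. Hence $e_r(y)\downarrow0$ for $P$-almost every $y$.

By (5), for large $n$ every pair outside $E_r$ satisfies $\langle\hat g,Z\rangle>\frac12-\frac{\sqrt2}4>0$. For fixed $y$, the ordinary strong law now gives $\limsup_n|\hat R_n(y)-p(y)|\le e_r(y)$ almost surely. Let $r\to\infty$. The claim for $\eta$ follows from Fubini's theorem. ∎

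### Proof of Proposition 5

**(a)** Suppose such estimators exist. We use a gliding hump construction. Let $0<a\le\frac14$, and let $A$ be a finite union of nondegenerate closed intervals with $[\frac12,1]\subset A\subset(a,1]$. The density
$$f_{A,a}(x)\ \propto\ (3-x)\bigl(\mathbf 1_A(x)+\tfrac12\mathbf 1_{[0,a]}(x)\bigr)$$
is regular. Its $p$-value at $0$ is the mass of $[0,a]$, which is at most $\frac38$.

To *refine* this density, cut $[0,a]$ into $2m$ equal closed intervals, add the even-numbered ones to $A$, and replace $a$ by $a/(4m)$. As $m\to\infty$, the refined densities stay uniformly bounded, and their integrals over intervals converge to those of $f_{A,a}$. For fixed $n$, the laws of the sample therefore converge on boxes. Because their densities are uniformly bounded, they converge on every Borel subset of $[0,1]^n$.

Start from any $f_1=f_{A_1,a_1}$. Suppose $f_l=f_{A_l,a_l}$ and $n_1<\dots<n_{l-1}$ satisfy
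$$\Pr\nolimits_{f_l}\{T_{n_j}<\tfrac12\}>\tfrac12\tag6$$
for all $j<l$. Consistency at $f_l$ supplies $n_l>n_{l-1}$ for which (6) also holds with $j=l$. Let $f_{l+1}$ be a refinement of $f_l$ with $m$ large enough to preserve these $l$ strict inequalities.

Since $a_l\to0$, the densities $f_l$ converge boundedly almost everywhere to $f\propto(3-x)\mathbf 1_X$, where $X=\{0\}\cup\bigcup_lA_l$. The set $X$ is compact and is the support of $f$. On $X$ the density is affine, positive and strictly decreasing, so it is regular and $p(0)=1$. Yet $\Pr_f\{T_{n_j}<\frac12\}\ge\frac12$ for every $j$, a contradiction.

**(b)** We keep the notation of the proof of Theorem 4. Let $\mathcal C\subset H$ be the closed convex cone of functions that are nondecreasing on $[0,2]$. For $s,t\in[0,2]$,
$$\partial_s\partial_tk(s,t)=\tfrac29\bigl(1-\tfrac29(s-t)^2\bigr)k(s,t)>0,$$
so $Z(x,x')\in\mathcal C$ for all $x,x'\in X$. Projecting $g$ onto $\mathcal C$ does not increase $\|g\|$, and does not decrease $\langle g,z\rangle$ for any $z\in\mathcal C$. By uniqueness of the minimizer, $g_\mu\in\mathcal C$.

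Fix $y\in(1,2]$ and $y'\in(0,1)$. If $x_i<y'$ and $(x_i,y')\notin E_r$, then for every $l\ge r$,
$$g_{\mu_l}(y)-g_{\mu_l}(x_i)\ge g_{\mu_l}(y')-g_{\mu_l}(x_i)>\tfrac12.$$
By (5), $\hat g(y)>\hat g(x_i)$ for all such $i$ once $n$ is large. Thus $\liminf_n\hat R_n(y)\ge p(y')-e_r(y')$ almost surely. Let $r\to\infty$, and then let $y'\uparrow1$ along a sequence of points at which $e_r(y')\to0$. ∎
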